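\documentclass[12pt]{article}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}
\title{On the Convergence of the Blurring Mean-Shift Process: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The blurring mean-shift is a clustering algorithm that repeatedly replaces
each data point by a weighted average of the current points. A theorem of
T.-L.~Chen states that all points converge whenever the weights are fixed and
the influence decreases with distance. In this paper we give a short,
self-contained proof of the full theorem. We follow the maximum of one
coordinate over each fixed subset of the points. The upward pull on this
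maximum is controlled by the downward pulls for the subsets with one more
element. By induction all pulls are summable, and the case of one-element
subsets is the theorem. The proof needs neither convex geometry nor a Lyapunov
function, and the points are never sorted.

{\bf keywords}
Mean-shift, Convergence, Clustering, Self-updating process, Consensus.
\end{abstract}

\section{Introduction}

Mean-shift methods find clusters by moving points toward local averages of the
data. They originate with \citet{fukunaga}, and \citet{cheng} formulated them
for general kernels and weights. In the nonblurring version the averages are
always taken over the original sample. In the blurring version the sample
itself moves.

Let $x_1^{(0)},\ldots,x_N^{(0)}\in\mathbb{R}^p$ be the data, with weights
$w_1,\ldots,w_N$, and let $f$ be an influence function. The blurring process is
\begin{equation}\label{eq:bms}
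x_i^{(t+1)}=\sum_{j=1}^N a_{ij}^{(t)}x_j^{(t)},
\qquad
a_{ij}^{(t)}=\frac{f(x_i^{(t)}-x_j^{(t)})\,w_j}
{\sum_{k=1}^N f(x_i^{(t)}-x_k^{(t)})\,w_k}.
\end{equation}
\citet{cheng} showed that the data collapse to one point when every pair
interacts. The main theorem of \citet[Theorem~1]{chen} covers the case that
matters for clustering, where $f$ may vanish and there may be several limits.
It asserts that each $x_i^{(t)}$ converges, with no assumption of continuity or
integrability on $f$.

Our purpose is to prove this theorem as simply as possible. Section~2 compares
the earlier proofs, including those in the literature on consensus, and gives
the conditions on $w$ and $f$. Section~3 contains the proof, which uses no
outside result. Section~4 discusses where the simplification comes from.

\section{Related Work and Conditions}

\subsection{Proofs in the mean-shift literature}

\citet{chen} works from the outside in. The convex hulls of the data are
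nested, each vertex of the limiting hull is shown to be the limit of a data
point, and the influence between those points and the others is shown to tend
to zero. The argument is then repeated on the remaining points. Two steps are
delicate. One must exclude that different points take turns at a vertex. One
must also justify discarding the converged points, since influences that tend
to zero could still have an infinite sum.

\citet{yamasaki} treat the process as an optimization method and obtain rates
as well as convergence. Their analysis distinguishes classes of kernels, and for
smooth kernels it assumes a {\L}ojasiewicz inequality.

\subsection{Proofs in the consensus literature}

The coefficients in (\ref{eq:bms}) satisfy, for a constant $K\geq1$,
\begin{equation}\label{eq:K}
a_{ij}^{(t)}\leq K a_{ji}^{(t)}
\quad\mbox{and}\quad
1\leq K a_{kk}^{(t)}
\qquad\mbox{for all } i,j,k,t.
\end{equation}
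This easy observation is our Lemma~\ref{lemma:K}. For equal weights and kernels
of finite range it appears in \citet[Section~IV-B]{bolouki12}. Averaging
processes satisfying (\ref{eq:K}) are known to converge, so Chen's theorem also
follows from results on consensus. The theorem of \citet{lorenz} and the bounds
of \citet{chazelle} do not suffice, since they need the nonzero coefficients to
be bounded away from zero. We know of two methods without this restriction.

The first is due to \citet[Theorem~1]{touri}. They take an absolute probability
sequence for the matrices and prove that it is bounded away from zero. From it
they build a time-varying quadratic Lyapunov function, and they conclude by
studying the components of the infinite flow graph.

The second method sorts the values at every time. It was developed in continuous
time by \citet{hendrickx} and in discrete time by \citet{bolouki15}. The latter
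prove that geometrically weighted sums of the sorted values are monotone, using
an inequality in which the rows of the matrix are ordered by the new ranks and
the columns by the old ones. This gives convergence of the sorted values. A
further argument leads to convergence of the individual points (their
Theorem~4). The closest proof to ours, and the most direct one we know, is that
of \citet{proskurnikov}. It runs a downward induction over the ranks, and in a
second step it returns to the individual points and shows that their increments
are summable.

We keep the idea of a downward induction in which each level pays for the next.
A similar idea underlies the credit scheme of \citet{chazelle}. Our contribution
is to run the induction over fixed subsets by means of Lemma~\ref{lemma:key},
which we have not seen elsewhere. This removes both the sorting and the return
to individual points. Those steps are present in the earlier proofs because
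points can overtake one another, even on a line.

\begin{example}\label{ex:cross}
Let $f(0)=1$ and $f(u)=1/2$ for $u\neq0$. Place three points at $0,1,10$, with
weights $1,4,5$. Then $x_1^{(1)}=54/11>29/7=x_2^{(1)}$, so the first two points
change order in one step.
\end{example}

\subsection{The weight function $w$ and the influence function $f$}

We work under the hypotheses of \citet{chen}. The weight $w_j$ depends only on
$j$. As usual, weights are positive; with a zero weight, the denominator in
(\ref{eq:bms}) could vanish. Chen's condition on $f$ is the following.

\begin{definition}
The function $f$ is PDD (positive and decreasing with respect to distance) if
$f(u)=\varphi(\|u\|)$, where $\varphi:[0,\infty)\to[0,1]$ is nonincreasing and
takes the value $1$ exactly at $0$.
\end{definition}

The proof of convergence uses only that $0\leq f\leq1$, $f(0)=1$ and
$f(-u)=f(u)$.

\section{Convergence}

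\begin{theorem}[\citealp{chen}]\label{thm:main}
Let $f$ be PDD and let $w_1,\ldots,w_N$ be fixed positive weights. Then, for any
initial data, each sequence $x_i^{(t)}$ defined by (\ref{eq:bms}) converges to
some $x_i^*\in\mathbb{R}^p$ as $t\to\infty$.
\end{theorem}

The proof has three steps.
\begin{itemize}
\item The coefficients satisfy (\ref{eq:K}) (Lemma~\ref{lemma:K}).
\item The upward pull on a subset is controlled by the downward pulls on larger
subsets (Lemma~\ref{lemma:key}).
\item All pulls are therefore summable over time (Lemma~\ref{lemma:sum}).
\end{itemize}
We omit the superscript $(t)$ when all quantities refer to the same time.

\begin{lemma}\label{lemma:K}
Let $\delta=\min_j w_j/\sum_j w_j$. Then (\ref{eq:K}) holds with
$K=\delta^{-2}$.
\end{lemma}
\begin{proof}
The denominator of $a_{ij}$ lies between $w_i$ and $\sum_k w_k$, so
\begin{equation}\label{eq:af}
\delta f(x_i-x_j)\leq a_{ij}\leq\delta^{-1}f(x_i-x_j).
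\end{equation}
Now use $f(-u)=f(u)$, $f(0)=1$ and $\delta\leq1$.
\end{proof}

Each coordinate of the points obeys $x_i^{(t+1)}=\sum_j a_{ij}^{(t)}x_j^{(t)}$
with these same coefficients, and it suffices to prove that each coordinate
converges. Until the end of the proof, $x_i^{(t)}$ therefore denotes one fixed
real coordinate of the $i$-th point. Write $z_+=\max(z,0)$.

\begin{definition}
For a nonempty set $S\subseteq\{1,\ldots,N\}$, let
$m_S^{(t)}=\max_{k\in S}x_k^{(t)}$. At each step $t$, choose an index $i\in S$
that is highest \emph{after} the step, so that $x_i^{(t+1)}=m_S^{(t+1)}$, and
call it the \emph{leader} of $S$. The \emph{upward} and \emph{downward pulls} on
$S$ are
\[
U_S=\sum_{j=1}^N a_{ij}\,(x_j-m_S)_+,
\qquad
D_S=\sum_{j=1}^N a_{ij}\,(m_S-x_j)_+ .
\]
\end{definition}

Since $\sum_j a_{ij}=1$, the update of the leader reads
\begin{equation}\label{eq:balance}
m_S^{(t+1)}-m_S^{(t)}=U_S^{(t)}-D_S^{(t)}.
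\end{equation}

\begin{lemma}\label{lemma:key}
At every step and for every nonempty $S$,
\[
U_S\leq K\sum_{j\notin S}D_{S\cup\{j\}}.
\]
\end{lemma}
\begin{proof}
Let $i$ be the leader of $S$. Only indices $j$ with $x_j>m_S$ contribute to
$U_S$. For such an index, $j\notin S$ and $m_{S\cup\{j\}}=x_j$. Let $k$ be the
leader of $S\cup\{j\}$. Keeping a single term of $D_{S\cup\{j\}}$, we get
\[
D_{S\cup\{j\}}\geq
\begin{cases}
a_{ji}\,(x_j-x_i)&\mbox{if } k=j,\\
a_{kk}\,(x_j-x_k)&\mbox{if } k\in S.
\end{cases}
\]
In both cases the first factor is at least $a_{ij}/K$, by (\ref{eq:K}) and
$a_{ij}\leq1$, and the second is at least $x_j-m_S$. Hence
$a_{ij}(x_j-m_S)\leq K D_{S\cup\{j\}}$. Sum over $j$.
\end{proof}

\begin{lemma}\label{lemma:sum}
For every nonempty $S$, both $\sum_t U_S^{(t)}$ and $\sum_t D_S^{(t)}$ are
finite.
\end{lemma}
\begin{proof}
We use downward induction on $|S|$. Assume the claim for all larger sets; for
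$S=\{1,\ldots,N\}$ this assumes nothing. Lemma~\ref{lemma:key} gives
$\sum_t U_S^{(t)}<\infty$. By (\ref{eq:balance}),
\[
\sum_{t<n}D_S^{(t)}=\sum_{t<n}U_S^{(t)}+m_S^{(0)}-m_S^{(n)}.
\]
The right side is bounded above in $n$, because averaging never produces a value
below $\min_k x_k^{(0)}$.
\end{proof}

Finally, take $S=\{i\}$, so that $m_S^{(t)}=x_i^{(t)}$. By (\ref{eq:balance})
and Lemma~\ref{lemma:sum},
\[
\sum_t\bigl|x_i^{(t+1)}-x_i^{(t)}\bigr|<\infty .
\]
Thus $x_i^{(t)}$ converges, and Theorem~\ref{thm:main} is proved.\qed

\bigskip

We now return to points in $\mathbb{R}^p$ and record what else the argument
gives. The following corollary contains Lemma~3 and Corollary~1 of \citet{chen}.

\begin{corollary}\label{cor:sum}
Under the hypotheses of Theorem~\ref{thm:main}, if $x_i^*\neq x_j^*$ then
\[
\sum_t f(x_i^{(t)}-x_j^{(t)})<\infty .
\]
In particular, if $\varphi(r_M)>0$, where $r_M$ is the diameter of the initial
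data, then all points have the same limit.
\end{corollary}
\begin{proof}
Choose a coordinate in which the two limits differ. In this coordinate the gap
between the two points eventually exceeds some $\epsilon>0$. From then on,
(\ref{eq:af}) gives
\[
U_{\{i\}}^{(t)}+D_{\{i\}}^{(t)}\geq\epsilon\,a_{ij}^{(t)}
\geq\epsilon\delta f(x_i^{(t)}-x_j^{(t)}),
\]
and Lemma~\ref{lemma:sum} proves the first claim. All points stay in the convex
hull of the initial data, so every term of the series is at least
$\varphi(r_M)$. This proves the second claim.
\end{proof}

\begin{remark}
The proof is unchanged if the influence function depends on $t$, as in the
self-updating process discussed by \citet{chen}, provided each $f_t$ is even,
takes values in $[0,1]$ and has $f_t(0)=1$. The weights may also depend on $t$,
provided $\min_j w_j^{(t)}/\sum_j w_j^{(t)}$ stays above a positive constant
$\delta$. They need not converge.
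\end{remark}

\begin{remark}\label{rem:cut}
\citet{touri} and \citet{bolouki15} allow the first condition in (\ref{eq:K}) to
be weakened to cut-balance:
\[
\sum_{q\notin R,\,r\in R}a_{qr}\leq K\sum_{q\in R,\,r\notin R}a_{qr}
\qquad\mbox{for all } R\subseteq\{1,\ldots,N\}.
\]
Mean-shift does not need this generality, but our method covers it, with $KN^4$
in place of $K$ in Lemma~\ref{lemma:key}. In the notation of that proof, suppose
that $h=x_j-m_S>0$ and $a_{ij}>0$. Draw an arc $q\to r$ when
$a_{qr}\geq a_{ij}/(KN^2)$. There is a path from $j$ to $i$, since otherwise the
set $R$ of indices reachable from $j$ would violate cut-balance. Along a simple
such path, $(x_q-m_S)_+$ goes from $h$ to $0$, so it drops by at least $h/N$ on
some arc $q\to r$. Then $x_q-m_S$ and $x_q-x_r$ are both at least $h/N$. As
before, $D_{S\cup\{q\}}$ is at least $a_{qr}(x_q-x_r)$ or at least
$a_{kk}(x_q-x_k)$ for some $k\in S$. Hence $a_{ij}h\leq KN^3D_{S\cup\{q\}}$, and
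summing over $j$ gives the claim.
\end{remark}

\section{Discussion and Conclusion}

We have proved Chen's convergence theorem for every dimension, every PDD
influence function and all positive weights. The proof also shows that each
point travels a finite total distance. These conclusions can be obtained from
the consensus literature, and what we add is the shorter route to them. The
separate consistency theorem of \citet{chen} is not treated here.

The simplification comes from using all subsets. Arguments based on hull
vertices or on ranks follow a position whose occupant may change, as in
Example~\ref{ex:cross}, and they must later recover the individual points. A
fixed subset has the same members at all times, and the individual points are
already among the subsets. Overtaking then requires no argument of its own.
When a point $j$ above $S$ pulls the leader of $S$ upward, either $j$ stays on
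top and is pulled down in return, or a member of $S$ ends on top and is held back
by its own former position. These are the two cases of Lemma~\ref{lemma:key},
and the rest of the proof is a telescoping sum.

\begin{thebibliography}{99}

\bibitem[Bolouki and Malham\'e(2012)]{bolouki12}
Bolouki, S. and Malham\'e, R.~P. (2012).
Theorems about ergodicity and class-ergodicity of chains with applications in
known consensus models. arXiv:1204.6624.

\bibitem[Bolouki and Malham\'e(2015)]{bolouki15}
Bolouki, S. and Malham\'e, R.~P. (2015).
Linear consensus algorithms based on balanced asymmetric chains.
{\em IEEE Transactions on Automatic Control}, 60. Numbering follows
arXiv:1204.6093.

\bibitem[Chazelle(2018)]{chazelle}
Chazelle, B. (2018).
A sharp bound on the $s$-energy and its applications to averaging systems.
arXiv:1802.01207.

\bibitem[Chen(2013)]{chen}
Chen, T.-L. (2013).
On the convergence and consistency of the blurring mean-shift process.
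arXiv preprint, May 2013. Published in {\em Annals of the Institute of
Statistical Mathematics}, 67 (2015).

\bibitem[Cheng(1995)]{cheng}
Cheng, Y. (1995).
Mean shift, mode seeking, and clustering.
{\em IEEE Transactions on Pattern Analysis and Machine Intelligence},
17:790--799.

\bibitem[Fukunaga and Hostetler(1975)]{fukunaga}
Fukunaga, K. and Hostetler, L.~D. (1975).
The estimation of the gradient of a density function, with applications in
pattern recognition.
{\em IEEE Transactions on Information Theory}, 21:32--40.

\bibitem[Hendrickx and Tsitsiklis(2013)]{hendrickx}
Hendrickx, J.~M. and Tsitsiklis, J.~N. (2013).
Convergence of type-symmetric and cut-balanced consensus seeking systems.
{\em IEEE Transactions on Automatic Control}, 58:214--218. arXiv:1102.2361.

\bibitem[Lorenz(2005)]{lorenz}
Lorenz, J. (2005).
A stabilization theorem for dynamics of continuous opinions.
{\em Physica A}, 355:217--223.

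\bibitem[Proskurnikov et~al.(2019)]{proskurnikov}
Proskurnikov, A.~V., Calafiore, G., and Cao, M. (2019).
Recurrent averaging inequalities in multi-agent control and social dynamics
modeling. arXiv:1910.14465.

\bibitem[Touri and Nedi\'c(2014)]{touri}
Touri, B. and Nedi\'c, A. (2014).
Product of random stochastic matrices.
{\em IEEE Transactions on Automatic Control}, 59. Numbering follows
arXiv:1110.1751.

\bibitem[Yamasaki and Tanaka(2024)]{yamasaki}
Yamasaki, R. and Tanaka, T. (2024).
Convergence analysis of blurring mean shift. arXiv:2402.15146.

\end{thebibliography}
\end{document}
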